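# Noisy Recurrent Networks with Many Neurons Follow Their Gaussian Limit for All Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide recurrent network with random weights is described by a Gaussian process. Its equal-time covariance, the recurrent kernel, is the same whether one weight matrix is reused or a new one is drawn at every step. For a reused matrix, this description has been proved over a fixed number of steps, or at gains small enough to make the network a contraction. It is nevertheless applied to very long sequences and to chaotic networks. We justify this use in the presence of state noise. For every gain, every positive noise level, and the usual bounded activations, the empirical kernel converges to the recurrent kernel uniformly in time. In particular, the limits of infinite width and infinite time commute.

The result allows the initial state and the inputs to be chosen with full knowledge of the weights. After a number of steps that does not depend on the width, the pre-activations are again Gaussian across neurons. The proof bounds their departure from Gaussianity by the information in a state that its own future fails to reveal, and then shows that this information vanishes.

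## 1 Introduction

Wide feedforward networks with random weights are Gaussian processes (Neal, 1996; Lee et al., 2018; Matthews et al., 2018). The reason is that each weight matrix is independent of the vector it multiplies. A recurrent network has no such independence, because it applies one matrix to vectors that the same matrix has produced.

Much of the theory of recurrent networks proceeds as if this did not matter. The resulting covariance recursion defines recurrent kernels (Hermans & Schrauwen, 2012), underlies the mean-field theory of reservoir computing (Massar & Massar, 2013), and guides initialization (Chen et al., 2018). It is known to be correct when the width $n$ grows with the number of steps $t$ held fixed. Its main uses involve the opposite order of limits: one finite network is run for a long time, and its behavior is read off a fixed point of the recursion.

Whether the two orders agree has remained open outside the contractive regime. There are two obstacles. After $n$ steps the network has probed its matrix in every direction, so no fresh Gaussian randomness remains in the weights. Also, at large gain the noiseless dynamics is expected to have exponentially many equilibria (Wainrib & Touboul, 2013), and a long run might settle near an atypical configuration.

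We settle the question for networks with state noise. Our contributions are as follows.

1. For every bounded Lipschitz activation, every gain and every positive noise level, the pre-activations are Gaussian across neurons at all late times, with the covariance that mean-field theory prescribes (Theorem 1). This holds from every initial state, and the inputs may be fed back from the state.
2. For activations such as $\tanh$, the empirical kernel converges to the recurrent kernel uniformly in time (Theorem 2).
3. The stationary law of the finite network converges to the mean-field fixed point (§4.1), and the noise-averaged state forgets its initial condition at every gain (§4.2).

The noise may be arbitrarily weak, but its level is fixed as $n\to\infty$. Without noise, the statement for all initial states is false (§4.4). Our proof uses compactness and gives no explicit bound on the forgetting time.

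### 1.1 Related work

The mean-field theory of chaotic random networks is due to Sompolinsky et al. (1988). Molgedey et al. (1992) studied the noisy discrete-time model considered here. Crisanti & Sompolinsky (1987) predicted that asymmetric couplings destroy glassy freezing at positive temperature. These works use methods of statistical physics.

Rigorous results over a fixed horizon were obtained through large deviations by Ben Arous & Guionnet (1995) and, for discrete-time networks, by Moynot & Samuelides (2002). We use their device of integrating the weights out of the path density. Yang (2019) proved Gaussian process limits for general architectures of fixed length, using the Gaussian conditioning method of Bolthausen (2014). For approximate message passing, Li & Wei (2022) extended that method to nearly $n$ steps.

Dong et al. (2020) bounded the distance between a reservoir and its recurrent kernel under the hypothesis that the weights are redrawn at each step. They observed numerically that redrawing seems unnecessary. Their bound is uniform in time only under a contraction condition. Gao et al. (2023) exchanged the width and depth limits for equilibrium models with small weight variance. Lam et al. (2023) treat long sequences for a simplified recurrent matrix. We know of no earlier uniform-in-time result for a reused i.i.d. Gaussian matrix at arbitrary gain.

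For convolutional networks, Xiao et al. (2018) and Novak et al. (2019) showed that covariances at equal positions obey a closed recursion, and the latter deduced that sharing weights across space does not affect it. We use their factorization of the recursion in §3. The mean path of §2.2.1 is the analogue of the equations of Mézard & Sakellariou (2011) for the asymmetric kinetic Ising model.

## 2 Wide noisy recurrent networks are Gaussian at all times

### 2.1 Preliminaries

**General setup.** We pass $q$ input sequences through one network of $n$ neurons. The state $h_t\in\mathbb R^{n\times q}$ has a row $h_{t,i}$ for each neuron and a column $h_t^\alpha$ for each sequence. It evolves by

$$h_{t+1}=W\phi(h_t)+Uu_t+\sigma\xi_{t+1}. \tag{1}$$

The activation $\phi$ acts entrywise, is Lipschitz, and satisfies $|\phi|\le1$.

**Weights and noise.** The entries of $W\in\mathbb R^{n\times n}$ are $\mathcal N(0,g^2/n)$. Those of $U\in\mathbb R^{n\times p}$ and $\xi_t\in\mathbb R^{n\times q}$ are $\mathcal N(0,1)$. All are independent, and $W,U$ are drawn once. The gain $g>0$ and noise level $\sigma>0$ are arbitrary. We write $P_\xi$ and $E_\xi$ for probability and expectation over the noise with the weights fixed.

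**Inputs and initial states.** The columns of $u_t\in\mathbb R^{p\times q}$ have Euclidean norm at most $M$. A bias is a constant input coordinate. The initial state may be any function of $(W,U)$. Inputs are *causal*: $u_t$ may be any measurable function of $(W,U,h_0,\dots,h_t)$. This includes bounded feedback from a trained readout (Jaeger, 2001).

**Activation covariance.** The empirical kernel is

$$K_{s,s'}=\tfrac1n\phi(h_s)^\top\phi(h_{s'})\in\mathbb R^{q\times q},\qquad K_t=K_{t,t}.$$

**Norms and constants.** For an array $x$ with $n$ rows, $\|x\|^2=\frac1n\sum_i|x_i|^2$, with inner product $\langle\cdot,\cdot\rangle$. The *empirical law* of $x$ is $\frac1n\sum_i\delta_{x_i}$. We compare laws in the distance

$$d(L,L')=\sup\Big\{\textstyle\int f\,\mathrm d(L-L'):\ |f|\le1,\ \operatorname{Lip}(f)\le1\Big\},$$

which metrizes weak convergence. Constants may depend on $\phi,g,\sigma,p,q,M$ and other fixed parameters, but never on $n$.

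### 2.2 Correspondence between a reused matrix and fresh Gaussian weights

Fix a window length $\ell\ge1$. Mean-field theory predicts that the rows of $(h_{t-\ell+1},\dots,h_t)$ are distributed as a centered Gaussian whose covariance $\Sigma_t$ has blocks

$$[\Sigma_t]_{s+1,s'+1}=\sigma^2\mathbf 1_{s=s'}I+u_s^\top u_{s'}+g^2K_{s,s'},\qquad t-\ell\le s,s'<t. \tag{2}$$

Let $\Delta_t$ be the distance from their empirical law to $\mathcal N(0,\Sigma_t)$. If the weights were redrawn and $\ell=1$, this would be only a sampling error. We outline why it stays small when they are reused. The full proof is in Appendix A.

#### 2.2.1 From every state, noise produces independent Gaussian fluctuations around a mean path

For a standard Gaussian $Z$, put

$$\Phi(m,\tau)=E\phi(m+\tau Z),\qquad V(m,\tau)=\operatorname{Var}\phi(m+\tau Z).$$

Consider, separately for each sequence, the deterministic recursion

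$$m_{t+1}=W\Phi(m_t,\tau_t)+Uu_t,\qquad \tau_{t+1}^2=\sigma^2+\frac{g^2}n\sum_iV(m_{t,i},\tau_t). \tag{3}$$

Over a fixed number of steps, the network looks like $y_t=m_t+\tau_tZ_t$ with independent Gaussian $Z_t$. For any one choice of the means, the set of matrices for which this fails has superexponentially small probability. It therefore holds for all choices at once. The means themselves may still be far from Gaussian.

#### 2.2.2 Only information that the future does not reveal can sustain a non-Gaussian state

Suppose a non-Gaussian mean path exists. Restart the network at time $a$ from independent random coordinates. It lands on that path with an exponentially small probability that we can bound below. Averaging over $W$ bounds the same probability above. Comparing the two exponents gives

$$\text{relative entropy of the future to its Gaussian prediction}\ \le\ H(y_a\mid U,y_{a+1},y_{a+2},\dots)-H(\tau_aZ_a).$$

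Here $H$ is differential entropy, and the random variables describe one uniformly chosen neuron. The right side is zero if the neuron's future determines its mean $m_a$.

#### 2.2.3 A long mean path revisits one of its states

The inequality first shows that the total relative entropy is bounded, however long the path. Any part of the mean path that keeps moving in new directions must then behave like fresh Gaussian noise. Such a part loses a fixed fraction of its share of the variance at each step, since true noise is continually added. It therefore dies out, and the path returns close to some state $m_a$ many times. Averaging over those returns recovers $m_a$ from the future, so the entire future after time $a$ is nearly Gaussian.

**Result (Theorem 1).** *For every $\varepsilon>0$ and $\ell\ge1$ there are $T,c>0$ and events $\mathcal E_n$, determined by $(W,U)$ and with $P(\mathcal E_n)\to1$, such that the following holds on $\mathcal E_n$. For every initial state and every causal input,*

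$$\sup_{t\ge T}P_\xi(\Delta_t>\varepsilon)\le e^{-cn}.$$

*If $h_0=0$, the supremum may be taken over all $t\ge\ell$.*

## 3 From Gaussian states to the recurrent kernel

Following Xiao et al. (2018) and Novak et al. (2019), we split one step into an affine map and a Gaussian expectation:

$$\mathcal A_t(K)=\sigma^2I+u_t^\top u_t+g^2K,\qquad \mathcal C(\Sigma)=E_{z\sim\mathcal N(0,\Sigma)}\,\phi(z)\phi(z)^\top .$$

The *recurrent kernel* along the given inputs is

$$K^\infty_0=\phi(0)^2\mathbf 1\mathbf 1^\top,\qquad K^\infty_{t+1}=(\mathcal C\circ\mathcal A_t)(K^\infty_t).$$

It is also the limit of the network with redrawn weights.

For some activations the variance recursion has several stable solutions, and no limit can be independent of the initial state. We exclude this with the following condition.

**(S)** The function $G(v)=E\phi(\sqrt vZ)^2$ is nondecreasing, and $G(v)/v$ is nonincreasing.

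Condition (S) holds whenever $|\phi(x)|\le|\phi(bx)|\le b|\phi(x)|$ for all $b\ge1$. This covers $\tanh$, erf, hard $\tanh$ and clipped ReLU. A direct computation gives it for the sine and the logistic function. It places no restriction on the gain.

**Theorem 2.** *Assume (S). For every $\varepsilon>0$ there are $T,c>0$ such that, with probability tending to one over $(W,U)$, the following hold for every causal input.*

1. *If $h_0=0$, then $\displaystyle\sup_{t\ge0}P_\xi\big(|K_t-K_t^\infty|_\infty>\varepsilon\big)\le e^{-cn}$.*
2. *From every initial state, the same bound holds with the supremum over $t\ge T$.*

Here $|\cdot|_\infty$ is the largest absolute entry. The proof is in §A.7.

## 4 Discussion

### 4.1 The limits of infinite width and infinite time commute

Take $q=1$ and a constant input $u$. For fixed weights, the mean of $h_{t+1}$ given $h_t$ ranges over a bounded set, so the transition densities have a common nonzero minorant. By Doeblin's theorem, the chain converges in total variation to a unique stationary law $\pi_{W,U}$.

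**Corollary 3.** *Assume (S), and let $v_*$ be the unique solution of $v=\sigma^2+|u|^2+g^2G(v)$. Draw $(W,U)$ and then $h\sim\pi_{W,U}$. The empirical law of $h$ converges in probability to $\mathcal N(0,v_*)$.*

*Proof.* A solution exists by continuity. By Lemma A.4 it is unique, and $\mathcal A_t(K_t^\infty)\to v_*$. On the events of Theorems 1 and 2, for all large $t$, the empirical law of $h_t$ is within $C\varepsilon$ of $\mathcal N(0,v_*)$ except with probability $2e^{-cn}$. Let $t\to\infty$ at fixed $n$. ∎

### 4.2 Noise-averaged states have the echo state property at every gain

**Corollary 4.** *Assume (S). For every $\varepsilon>0$ there is $T$ such that, with probability tending to one over $(W,U)$,*

$$\sup_{t\ge T}\|E_\xi\phi(h_t)-E_\xi\phi(h_t')\|\le\varepsilon$$

*for all pairs of initial states $h_0,h_0'\in\mathbb R^n$ and every common input sequence that does not depend on the noise.*

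*Proof.* Apply Theorem 2 with accuracy $\eta$, with $q=2$ and equal inputs, to the starts $(h_0,h_0)$, $(h_0,h_0')$ and $(h_0',h_0')$. The two columns have independent noise, so $E_\xi K_t^{12}$ is the inner product of their mean activations. All three inner products lie within $\eta+2e^{-cn}$ of $[K_t^\infty]^{12}$. The squared distance is therefore at most $4\eta+8e^{-cn}$. ∎

Thus, even where individual trajectories are chaotic, the average response is determined by the recent inputs.

### 4.3 A single run stays Gaussian for an exponentially long time, and no longer

By a union bound, the conclusion of Theorem 1 holds simultaneously for $T\le t\le e^{cn/2}$, except with probability $e^{-cn/2}$.

This order is optimal. For typical weights, $\|W\phi(h)+Uu\|$ is bounded uniformly in $h$. From any state, the next state then has all entries in $[1,2]$ with probability at least $e^{-Cn}$. Such a state is a fixed distance from every centered Gaussian, and with high probability one occurs by time $e^{2Cn}$.

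### 4.4 Without noise, forgetting can fail, but the one-step law holds for $o(n)$ steps

Let $\sigma=0$, $u_t=0$, $\phi=\tanh$ and $g>1$. Then $K_t^\infty=0$. From the all-ones state, however, the limiting variance at each fixed time follows $v\mapsto g^2G(v)$ and stays bounded away from zero. So part 2 of Theorem 2 is false without noise.

The method of Li & Wei (2022) does give a statement for long but bounded horizons.

**Proposition 5.** *Let $\sigma=0$, $h_0=0$ and $qT\le n$, and let the inputs be deterministic. With $C$ independent of $T$,*

$$E\max_{t<T}\big|K_{t+1}-(\mathcal C\circ\mathcal A_t)(K_t)\big|_\infty\le C\sqrt{(qT+p)/n}.$$

*Proof.* Orthonormalize the vectors $\phi(h_t^\alpha)$ in order of use to get $e_1,\dots,e_{qT}$, adding an arbitrary new direction whenever one is dependent. By fact (P1) of §A.2, the vectors $We_j/g$ and the columns of $U$ form an $n\times(qT+p)$ standard Gaussian matrix $\Xi$. We have $h_{t+1}^\alpha=\Xi b_t^\alpha$, where the $b_t^\alpha$ have Gram matrix $\mathcal A_t(K_t)$ and hence bounded norm. Symmetrization and the vector contraction inequality (Maurer, 2016) bound the expected supremum, over bounded $b,b'$, of the deviation of $\langle\phi(\Xi b),\phi(\Xi b')\rangle$ from its mean by $C\sqrt{(qT+p)/n}$. ∎

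## 5 Conclusion

A wide noisy recurrent network cannot exploit the reuse of its random matrix to leave its Gaussian limit, however long it runs and however large its gain. This justifies the use of recurrent kernels on long sequences and of mean-field fixed points for stationary behavior. Explicit rates, unbounded activations, and noiseless chaotic networks beyond $n$ steps remain open.

## Appendix A. Proof of the Gaussian limit at all times

### A.1 Setup

**Typical weights.** The event $\mathcal B_n=\{\|W\|_{\rm op}\le3g,\ \|U\|^2\le2p\}$ has probability tending to one. On $\mathcal B_n$, a trajectory of fixed length is a Lipschitz function of its start, inputs and noise, with a constant independent of $n$. Put

$$B=3g+M\sqrt{2p},\qquad \tau_*^2=\sigma^2+g^2,\qquad \kappa=g^2/\tau_*^2<1 .$$

**Mean paths.** A *mean path* of length $T$ consists of inputs $u_{0:T-1}$ and a solution $(m_t,\tau_t)_{0\le t\le T}$ of (3), with $\|m_0^\alpha\|\le B$ and $\tau_0^\alpha\in[0,\tau_*]$. Here $m_t\in\mathbb R^{n\times q}$, and $\tau_t\in\mathbb R^q$ multiplies column by column. On $\mathcal B_n$ we have $\|m_t^\alpha\|\le B$ for all $t$, and $\tau_t^\alpha\in[\sigma,\tau_*]$ for $t\ge1$. In particular, a final segment of a mean path is a mean path. The functions $\Phi$ and $V$ are bounded and Lipschitz.

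**Profiles.** The *profile* of a mean path is $\omega=(\mu,\tau,u)$, where $\mu$ is the empirical law of $(U,m_{0:T})$. Let $\Omega_T$ be the set of all triples, with $\mu$ an arbitrary law, that obey the above bounds on second moments, on $\tau$ and on $u$. With the weak topology on $\mu$, this is a compact metrizable space.

A profile defines random variables for a single neuron:

$$(U,m_{0:T})\sim\mu,\qquad y_t=m_t+\tau_tZ_t\in\mathbb R^q,$$

where the $Z_t$ are standard Gaussian vectors, independent of each other and of $(U,m)$. Let $\lambda$ be the law of $(U,y_{0:T})$. It depends continuously on $\omega$.

**The Gaussian prediction.** Let $\Gamma$ be the law of $(U,y_{1:T})$ under which $U\sim\mathcal N(0,I_p)$ and $(y_{t+1}-u_t^\top U)_{t<T}$ is an independent centered Gaussian vector with covariance blocks

$$\sigma^2\mathbf 1_{t=s}I+g^2E_\lambda\phi(y_t)\phi(y_s)^\top . \tag{4}$$

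For $0\le a<T$, let $D_a(\omega)$ be the relative entropy of $\lambda$ with respect to $\Gamma$, both restricted to $(U,y_{a+1:T})$. It is nonincreasing in $a$.

**Attainable profiles.** Call $\omega\in\Omega_T$ *attainable* if every open neighborhood $O$ of it satisfies

$$\limsup_nP(\mathcal B_n\text{ holds and some mean path has its profile in }O)>0 .$$

Call it *attainable from zero* if this holds using only paths with $m_0=0$ and $\tau_0=0$. By the law of large numbers and continuity, an attainable profile satisfies

$$U\sim\mathcal N(0,I_p),\qquad (\tau_{t+1}^\alpha)^2=\sigma^2+g^2EV(m_t^\alpha,\tau_t^\alpha). \tag{5}$$

A finite covering argument gives the following principle, and likewise for paths from zero.

**(★)** If an open subset of $\Omega_T$ contains every attainable profile, then with probability tending to one it contains the profile of every mean path.

### A.2 Preliminary

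We use Hoeffding's inequality, Gaussian concentration for Lipschitz functions, and four standard facts.

**(P1) Gaussian conditioning** (Bolthausen, 2014). Suppose each $x_j\in\mathbb R^n$ is determined by $Wx_1,\dots,Wx_{j-1}$ and randomness independent of $W$. Let $S=\operatorname{span}(x_1,\dots,x_{j-1})$. Conditionally on that information, $WP_{S^\perp}x_j\sim\mathcal N(0,g^2\|P_{S^\perp}x_j\|^2I)$.

**(P2) Relative entropy** (see Dembo & Zeitouni, 1998). $\mathrm{KL}$ is jointly weakly lower semicontinuous. On a countable product it is the supremum of its values on finite marginals. Pinsker's inequality gives $d\le\sqrt{2\,\mathrm{KL}}$. By Sanov's theorem, the empirical law $L_n$ of $n$ independent samples from $R$ satisfies, for every closed set $O$,

$$\limsup_n\tfrac1n\log P(L_n\in O)\le-\inf_{L\in O}\mathrm{KL}(L\|R).$$

**(P3) Mehler's inequality.** Let $Z,Z'$ be independent standard Gaussians, $f$ bounded, and $s^2=r^2+\tau^2>0$. Then

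$$\operatorname{Var}\big(E[f(rZ'+\tau Z)\mid Z']\big)\le(r^2/s^2)\operatorname{Var}f(sZ).$$

Indeed, the conditional expectation multiplies the $j$-th Hermite coefficient by $(r/s)^j$.

**(P4)** The map $\Sigma\mapsto\mathcal N(0,\Sigma)$ is Lipschitz for $d$ on $\{\Sigma\succeq\sigma^2I\}$, because the matrix square root is Lipschitz there.

### A.3 Three propositions and the proof of Theorem 1

The three steps of §2.2 take the following precise form. They are proved in §A.4, §A.5 and §A.6.

**Proposition A.1.** *Fix $T$ and $\varepsilon>0$. With probability tending to one over $(W,U)$, every mean path of length $T$ has the following property. Start the network at $h_0=m_0+\tau_0\xi_0$, with fresh standard Gaussian $\xi_0$, and apply the inputs of the path. With $P_\xi$-probability at least $3/4$, the empirical law of $(U,h_{0:T})$ is within $\varepsilon$ of the law $\lambda$ of the path's profile.*

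**Proposition A.2.** *If $\omega\in\Omega_T$ is attainable and $1\le a<T$, then*

$$D_a(\omega)\le H(y_a\mid U,y_{a+1:T})-H(\tau_aZ_a). \tag{6}$$

*If $\omega$ is attainable from zero, then $D_0(\omega)=0$.*

**Proposition A.3.** *For each $\ell\ge1$, the supremum of $D_{T-\ell}(\omega)$ over attainable $\omega\in\Omega_T$ tends to zero as $T\to\infty$.*

**Proof of Theorem 1.** The quantity $\Delta_T$ is a function $\Delta(L,u)$ of the inputs and the empirical law $L$ of $h_{T-\ell:T}$. The same formula defines it for any law $L$, with $K_{s,s'}$ in (2) read as an expectation under $L$. By (P4), this function is Lipschitz in $L$ and $u$.

The Gaussian that appears in $\Delta(\lambda,u)$ is a marginal of $\Gamma$. Hence $\Delta(\lambda,u)\le\sqrt{2D_{T-\ell}(\omega)}$. By Proposition A.3, choose $T$ so that this is below $\varepsilon/4$ for all attainable profiles. By (★), with probability tending to one, every mean path has $\Delta(\lambda,u)<\varepsilon/4$.

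Intersect that event with $\mathcal B_n$ and with the event of Proposition A.1 at a sufficiently small accuracy. For every admissible $(m_0,\tau_0)$ and every fixed input sequence, $\Delta_T$ now has median at most $\varepsilon/2$. It is a $C/\sqrt n$-Lipschitz function of $(\xi_0,\dots,\xi_T)$ in the ordinary Euclidean norm. Gaussian concentration gives $P_\xi(\Delta_T>3\varepsilon/4)\le e^{-2cn}$ for some $c>0$.

For fixed noise, $\Delta_T$ is Lipschitz in $u_{0:T-1}$, which ranges over a compact set independent of $n$. A finite net gives, for large $n$,

$$P_\xi\Big(\sup_{u_{0:T-1}}\Delta_T>\varepsilon\Big)\le e^{-cn}\quad\text{for every admissible }(m_0,\tau_0). \tag{7}$$

Now take any initial state, any causal input and any $t>T$. Condition on the history through time $t-T-1$. Then $h_{t-T}=m_0+\sigma\xi_{t-T}$, where $m_0=W\phi(h_{t-T-1})+Uu_{t-T-1}$ is known and has columns of norm at most $B$. The noise $\xi_{t-T},\dots,\xi_t$ is fresh. Applying (7) proves the first assertion, with $T+1$ in place of $T$.

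If $h_0=0$, only finitely many times remain. For each of them, repeat the argument with paths from zero, using $D_0=0$ in place of Proposition A.3. ∎

### A.4 Proof of Proposition A.1

**Reduction to one test function.** The laws $\lambda$ form a compact set. So there are finitely many bounded Lipschitz functions such that any law whose integrals against them are close enough to those of $\lambda$ is within $\varepsilon$ of $\lambda$. It suffices to fix one such $f$ and an arbitrary $\varepsilon>0$, and to show that with probability tending to one, $P_\xi(\mathrm{Err}>2\varepsilon)\le2\varepsilon$ for all mean paths, where

$$\mathrm{Err}=\Big|\frac1n\sum_i\Big(f(U_i,h_{0:T,i})-E_Zf\big(U_i,(m_{t,i}+\tau_tZ_t)_{t\le T}\big)\Big)\Big| .$$

Put $\zeta_t=h_t-m_t$. Subtracting (3) from (1) gives

$$\zeta_0=\tau_0\xi_0,\qquad \zeta_{t+1}=W\psi_t(\zeta_t)+\sigma\xi_{t+1},\qquad \psi_t(z)=\phi(m_t+z)-\Phi(m_t,\tau_t). \tag{8}$$

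Recursion (8) makes sense for an *arbitrary* array $m_{0:T}$ with $\|m_t^\alpha\|\le B$, if we define $\tau_{1:T}$ by the second equation of (3) and set $h=m+\zeta$. We prove the bound for all such arrays. Condition on $U$, and first fix $(m,\tau_0)$ independently of $W$.

**Independent copies.** Run $N$ copies of (8) with the same $W$ and independent noise. Process the copies, and the $q$ columns within each copy, one after another. Reveal each noise vector only when it is used. There are $NqT$ multiplications by $W$ in all.

Consider step $t$ of one column. Write $\psi=\psi_t(\zeta_t)$, and let $S$ be the span of all vectors multiplied earlier. By (P1),

$$\zeta_{t+1}=WP_S\psi+\hat\tau Z_{t+1},\qquad \hat\tau^2=\sigma^2+g^2\|P_{S^\perp}\psi\|^2,$$

where $Z_{t+1}\in\mathbb R^n$ is standard Gaussian and independent of everything revealed before it. Set $Z_0=\xi_0$.

Let $\tilde\psi=\psi_t(\tau_tZ_t)$. The space $S$ is determined before $Z_t$ is drawn. Conditionally on that past, the entries of $\tilde\psi$ are independent and centered, and each lies in an interval of length $2$. Also $\sigma^2+g^2E\|\tilde\psi\|^2=\tau_{t+1}^2$. Hoeffding's inequality and a $\frac12$-net of the unit sphere of $S$ give the conditional bounds

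$$P(\|P_S\tilde\psi\|>\delta)\le5^{NqT}e^{-n\delta^2/8},\qquad P\big(\big|\|\tilde\psi\|^2-E\|\tilde\psi\|^2\big|>\delta\big)\le2e^{-n\delta^2/8}.$$

Moreover $P(\|Z_t\|>2)\le e^{-n/2}$.

Call a copy *exceptional* if one of these three events occurs at one of its steps, or if the average over $i$ of $f(U_i,(m_{t,i}+\tau_tZ_{t,i})_t)$ differs from its mean by more than $\varepsilon/2$. Hoeffding's inequality also controls this last event. So there is $c>0$, **independent of $N$**, such that for $n\ge n_0(N)$ each copy is exceptional with probability at most $e^{-cn}$, conditionally on the earlier copies. Neither $c$ nor $n_0$ depends on $(m,\tau_0,U)$.

Suppose a copy is not exceptional and $\|W\|_{\rm op}\le3g$. Put $e_t=\|\zeta_t-\tau_tZ_t\|$, so that $e_0=0$. Since $\|\psi-\tilde\psi\|\le Ce_t$, both $\|P_S\psi\|$ and $|\hat\tau^2-\tau_{t+1}^2|$ are at most $C(\delta+e_t)$. As $\hat\tau,\tau_{t+1}\ge\sigma$,

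$$e_{t+1}\le3g\|P_S\psi\|+2|\hat\tau-\tau_{t+1}|\le C(\delta+e_t).$$

For a small $\delta$, chosen independently of $N$, it follows that $\mathrm{Err}\le\varepsilon$ for this copy.

Let $\pi(W)=P_\xi(\mathrm{Err}>\varepsilon)\mathbf 1\{\|W\|_{\rm op}\le3g\}$. The copies are independent given $W$, so $E\pi^N$ is at most the probability that all $N$ are exceptional. By Markov's inequality,

$$P(\pi>\varepsilon)\le\varepsilon^{-N}e^{-cNn}. \tag{9}$$

**All arrays at once.** When $\|W\|_{\rm op}\le3g$ and $\|\xi_0^\alpha\|\le2$ for all $\alpha$, the error is Lipschitz in $(m,\tau_0)$ with a constant independent of $n$. Take a net fine enough that moving to the nearest net point changes the error by at most $\varepsilon$. It has at most $e^{C'n}$ points. Choose $N>C'/c$ and sum (9) over the net. With probability tending to one, every $(m,\tau_0)$ then satisfies $P_\xi(\mathrm{Err}>2\varepsilon)\le\varepsilon+qe^{-n/2}$. ∎

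### A.5 Proof of Proposition A.2

Let $\nu(z)=\prod_\alpha\frac12e^{-|z^\alpha|}$ on $\mathbb R^q$. Let $Q_{W,U}$ be the law of the network run from time $a$ to time $T$, with the inputs of $\omega$ and with the rows of $h_a$ drawn independently from $\nu$. Write $L_n$ for the empirical law of $(U,h_{a:T})$. Let $\lambda_a$ be the law of $(U,y_{a:T})$, and let $O_\eta$ be the closed ball of radius $\eta$ around it. We bound $E\,Q_{W,U}(L_n\in O_\eta)$ from both sides.

**Upper bound.** Write $\gamma_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. At a fixed trajectory, the transition density is a product over neurons, and its $i$-th factor involves only row $i$ of $W$. Integrating out the rows gives the joint density of $(U,h_{a:T})$:

$$\prod_{i=1}^n\gamma_I(U_i)\,\nu(h_{a,i})\,\gamma_{\Sigma(L_n)}\big((h_{t+1,i}-u_t^\top U_i)_{a\le t<T}\big). \tag{10}$$

Here $\Sigma(L)$ is the matrix (4) for $a\le t,s<T$, computed under $L$.

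Put $\Sigma=\Sigma(\lambda_a)$ and $k=q(T-a)$, and fix $\delta>0$. If $\eta$ is small and $L_n\in O_\eta$, then $(1+\delta)^{-1}\Sigma\preceq\Sigma(L_n)\preceq(1+\delta)\Sigma$. Consequently

$$\gamma_{\Sigma(L_n)}\le(1+\delta)^k\gamma_{(1+\delta)\Sigma}.$$

Let $R_\delta$ be the single-neuron law whose density is one factor of (10), with $(1+\delta)\Sigma$ in place of $\Sigma(L_n)$. Sanov's theorem gives

$$\limsup_n\tfrac1n\log E\,Q_{W,U}(L_n\in O_\eta)\le k\log(1+\delta)-\inf_{L\in O_\eta}\mathrm{KL}(L\|R_\delta). \tag{11}$$

**Lower bound.** Put $J=-H(\tau_aZ_a)-E\log\nu(y_a)$. Since $\omega$ is attainable, there is a subsequence of $n$ along which the following event has probability bounded away from zero: $\mathcal B_n$ holds, Proposition A.1 holds for length $T-a$ and accuracy $\eta/4$, and some mean path $(m',\tau',u')$ has its profile in a prescribed small neighborhood of $\omega$.

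On this event, start the network at $h_a=m'_a+\tau'_a\xi_a$. With the inputs $u'$, we have $L_n\in O_{\eta/2}$ with probability at least $3/4$, provided the neighborhood is small. Replacing $u'$ by $u$ while keeping the noise moves $L_n$ by at most $\eta/2$.

The log-likelihood ratio of this last run with respect to $Q_{W,U}$ involves only the starting state. It equals

$$\sum_i\Big(\log\gamma_{\operatorname{diag}(\tau_a')^2}(\tau'_a\xi_{a,i})-\log\nu(h_{a,i})\Big).$$

The terms are independent and have bounded variance, since $\log\nu$ is Lipschitz. Their average mean is a continuous function of the profile, because second moments are bounded and $\tau_a'\ge\sigma$. For a small neighborhood it is therefore at most $J+\eta$. By Chebyshev's inequality, for large $n$ the sum is at most $n(J+2\eta)$ with probability at least $3/4$. A change of measure gives

$$Q_{W,U}(L_n\in O_\eta)\ge\tfrac12e^{-n(J+2\eta)}.$$

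So the left side of (11) is at least $-J-2\eta$.

**Comparison.** Let $\eta\to0$, using lower semicontinuity. Then let $\delta\to0$, using that $\lambda_a$ has finite second moments. We obtain $\mathrm{KL}(\lambda_a\|R_0)\le J$. Given $U$, the vector $y_{a:T}$ has a bounded density, so all entropies involved are finite. The chain rule gives

$$\mathrm{KL}(\lambda_a\|R_0)=D_a-H(y_a\mid U,y_{a+1:T})-E\log\nu(y_a).$$

The terms containing $\nu$ cancel, and (6) follows.

For a profile attainable from zero, use the same argument with $a=0$ and with $Q_{W,U}$ started at $h_0=0$. The factor $\nu$ and the change of measure are absent. The comparison then reads $D_0\le0$. ∎

### A.6 Proof of Proposition A.3

Suppose instead that there are $\eta>0$ and attainable profiles $\omega_T\in\Omega_T$, along a sequence $T\to\infty$, with $D_{T-\ell}(\omega_T)>\eta$.

**Step 1: an infinite profile of finite entropy.** Gaussian laws maximize entropy at a given second moment, so (6) gives

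$$D_1(\omega_T)\le\tfrac q2\log(1+B^2/\sigma^2).$$

Pass to a subsequence along which every finite restriction of $\omega_T$ converges. The limit defines $U$ and $(m_t,\tau_t,u_t,Z_t,y_t)_{t\ge0}$, together with laws $\lambda$ and $\Gamma$ as in §A.1. It satisfies (5). The finite marginals of the Gaussian predictions converge to those of $\Gamma$. By (P2), the entropy bound passes to the limit, so

$$\lambda\ll\Gamma\quad\text{on the }\sigma\text{-field }\mathcal G\text{ generated by }(U,y_2,y_3,\dots).$$

In Steps 2 to 4, $E$ denotes expectation for this limiting profile, and $E_\Gamma$ denotes expectation under $\Gamma$.

**Step 2: late states are a fixed variable plus fresh Gaussian noise.** By diagonal extraction, choose $t_j\to\infty$ so that the following hold for every lag $k\ge0$ and every sequence $\alpha$. We suppress $\alpha$ through Step 4.

- The inputs $u_{t_j-k}$ converge, and $\tau_{t_j-k}\to\bar\tau_k$.
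- In $L^2(\Gamma)$, the variables $y_{t_j-k}$ converge weakly to a $\mathcal G$-measurable $\bar y_k$.
- $E_\Gamma(y_{t_j-k}-\bar y_k)^2\to s_k^2$.

Under $\Gamma$ all these variables are jointly Gaussian. The covariance of $y_{t_j-k}-\bar y_k$ with $\bar y_k$, and with each fixed coordinate, tends to zero. Thus, for bounded continuous $f$,

$$E_\Gamma[Yf(y_{t_j-k})]\to E_\Gamma\big[Y\,E_Zf(\bar y_k+s_kZ)\big].$$

This holds first for bounded continuous $Y$ depending on finitely many coordinates, and then for all $Y\in L^1(\Gamma)$ by density.

Because $\lambda\ll\Gamma$ on $\mathcal G$, the variable $\bar y_k$ is also defined almost surely for the limiting profile, and we may absorb the density into $Y$. Hence

$$E[Yf(y_{t_j-k})]\to E\big[Y\,E_Zf(\bar y_k+s_kZ)\big] \tag{12}$$

for bounded $\mathcal G$-measurable $Y$. Conditioning on $\mathcal G$ extends (12) to every bounded $Y$.

Weak convergence also gives

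$$s_k^2=\lim_jE_\Gamma y_{t_j-k}^2-\lim_j\lim_{j'}E_\Gamma\,y_{t_j-k}\,y_{t_{j'}-k}.$$

By the definition of $\Gamma$,

$$E_\Gamma\,y_{t+1}y_{s+1}=\sigma^2\mathbf 1_{t=s}+u_t^\top u_s+g^2E\phi(y_t)\phi(y_s).$$

The input terms cancel between the two limits. Applying (12) at lag $k+1$, once to $\phi^2$ and twice to $\phi$, yields

$$s_k^2=\sigma^2+g^2EV(\bar y_{k+1},s_{k+1}). \tag{13}$$

In particular $\sigma\le s_k\le\tau_*$.

**Step 3: the same holds for the means.** For bounded $Y$ and real $x$,

$$E[Ye^{\mathrm ixy_t}]-e^{-x^2\tau_t^2/2}E[Ye^{\mathrm ixm_t}]\to0\qquad(t\to\infty).$$

The difference is eventually zero if $Y$ involves only finitely many of the $Z_s$, and such $Y$ are dense in $L^1$. Combining this with (12),

$$E[Ye^{\mathrm ixm_{t_j-k}}]\to e^{-x^2(s_k^2-\bar\tau_k^2)/2}E[Ye^{\mathrm ix\bar y_k}].$$

Taking $Y=e^{-\mathrm ix\bar y_k}$ shows that $r_k^2:=s_k^2-\bar\tau_k^2$ is nonnegative. Taking $Y=e^{\mathrm ix'\bar y_k}$ for arbitrary $x'$ shows that

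$$(\bar y_k,\ m_{t_j-k})\to(\bar y_k,\ \bar y_k+r_kZ')\quad\text{in distribution}, \tag{14}$$

with $Z'$ an independent standard Gaussian. Passing to the limit in (5),

$$\bar\tau_k^2=\sigma^2+g^2EV(\bar y_{k+1}+r_{k+1}Z',\bar\tau_{k+1}). \tag{15}$$

**Step 4: the fresh part of the means vanishes.** Subtract (15) from (13). The law of total variance, then (P3), then (13) again give

$$r_k^2=g^2E\operatorname{Var}_{Z'}\Phi(\bar y_{k+1}+r_{k+1}Z',\bar\tau_{k+1})\le\frac{r_{k+1}^2}{s_{k+1}^2}\,(s_k^2-\sigma^2).$$

Since $s_k\le\tau_*$, we get $r_k^2/s_k^2\le\kappa\,r_{k+1}^2/s_{k+1}^2$. All these ratios are at most one and $\kappa<1$, so $r_0=0$. By (14), $m_{t_j}\to\bar y_0$ in probability. Second moments are bounded, so $(m_{t_j})_j$ is Cauchy in $L^1$.

**Step 5: the future reveals the mean.** Fix $\delta>0$. Choose $a\ge1$ and distinct later times $b_1,\dots,b_N$ from the sequence $(t_j)$, and set

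$$X=m_a-\frac1N\sum_{j=1}^Ny_{b_j}\in\mathbb R^q .$$

We have $E|X|\le\max_jE|m_a-m_{b_j}|+\tau_*\sqrt{q/N}$, which is below $\delta$ when $a$ and $N$ are large. The variable $X$ involves finitely many coordinates, and second moments are uniformly bounded. So $E|X|<\delta$ also holds under $\omega_T$ for all large $T$ in our subsequence.

The average $\frac1N\sum_jy_{b_j}$ is a function of $y_{a+1:T}$, and conditioning reduces entropy. Therefore (6), applied to $\omega_T$, gives

$$D_a(\omega_T)\le H(X+\tau_aZ_a)-H(\tau_aZ_a).$$

To bound the right side, let $\rho_R(z)=z^2/2$ for $|z|\le R$ and $\rho_R(z)=R|z|-R^2/2$ otherwise. This function is $R$-Lipschitz and at most $z^2/2$. Its normalizing constant $c_R=\int e^{-\rho_R}$ tends to $\sqrt{2\pi}$ as $R\to\infty$. Divide each coordinate by $\tau_a^\alpha\ge\sigma$, and bound entropy by cross-entropy against the density $e^{-\rho_R}/c_R$. This gives

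$$D_a(\omega_T)\le q\log\frac{c_R}{\sqrt{2\pi}}+\frac{qR\delta}\sigma .$$

Choose $R$ large and then $\delta$ small, so that the right side is below $\eta$. For large $T$ we have $a\le T-\ell$, and so $D_{T-\ell}(\omega_T)\le D_a(\omega_T)<\eta$. This is a contradiction. ∎

### A.7 Proof of Theorem 2

Let $\mathcal K$ be the set of positive semidefinite $q\times q$ matrices with diagonal entries at most one. The maps $\mathcal C\circ\mathcal A_t$ preserve $\mathcal K$, and by (P4) they are uniformly Lipschitz on it. Put

$$\theta=1-\frac{\sigma^2}{\sigma^2+M^2+g^2},\qquad\text{so that }\kappa\le\theta<1 .$$

**Lemma A.4.** *Assume (S). Two solutions of the kernel recursion that start in $\mathcal K$ and receive the same inputs differ, after $k$ steps, by at most $C(k+1)\theta^k$.*

*Proof.* It suffices to compare the matrices $\mathcal A_t(K)$ along the two solutions.

A diagonal entry evolves by $v_+=\sigma^2+|u|^2+g^2G(v)$. If $v\le v'$, then (S) and $G\le1$ give

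$$0\le\frac{v'_+}{v_+}-1\le\frac{g^2G(v)}{v_+}\Big(\frac{v'}v-1\Big)\le\kappa\Big(\frac{v'}v-1\Big).$$

So the diagonals differ by $O(\kappa^k)$.

Now consider two distinct sequences, with variances $v,w$ and correlation $\varrho$. Since $\mathcal A_t(K)-\sigma^2I$ is positive semidefinite, $|\varrho|\le\theta$. Let $c_j$ and $c_j'$ be the orthonormal Hermite coefficients of $\phi(\sqrt v\,\cdot)$ and $\phi(\sqrt w\,\cdot)$. If the next inputs are $u$ and $u'$, the next correlation is

$$f(\varrho)=\frac{u^\top u'+g^2\sum_jc_jc_j'\varrho^j}{\sqrt{v_+w_+}} .$$

This series is holomorphic in the complex unit disc. By Cauchy–Schwarz, it is bounded there by

$$\sqrt{\frac{(v_+-\sigma^2)(w_+-\sigma^2)}{v_+w_+}}\le\theta .$$

The Schwarz–Pick lemma, applied to $f/\theta$, gives

$$\frac{|f'(z)|}{1-|f(z)|^2}\le\frac\theta{1-|z|^2}.$$

Hence $f$ contracts the distance $|\operatorname{artanh}\varrho-\operatorname{artanh}\varrho'|$ on $(-1,1)$ by the factor $\theta$.

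At step $k$, the maps $f$ of the two solutions differ on $[-\theta,\theta]$ by $O(\kappa^k)$, because their variances do and $\phi$ is bounded and Lipschitz. The distances $d_k$ between their correlations therefore satisfy $d_{k+1}\le\theta d_k+C\kappa^k$. On $[-\theta,\theta]$ this distance is equivalent to the usual one, which proves the lemma. ∎

To prove Theorem 2, choose $k$ so that the bound in Lemma A.4 is at most $\varepsilon/2$. Apply Theorem 1 with $\ell=1$ and accuracy $\eta$. The functions $z\mapsto\phi(z^\alpha)\phi(z^\beta)$ are bounded and Lipschitz, so $\Delta_{s+1}\le\eta$ implies

$$\big|K_{s+1}-(\mathcal C\circ\mathcal A_s)(K_s)\big|_\infty\le C\eta .$$

For $t\ge T+k$, this holds for all $t-k\le s<t$, except with probability $ke^{-cn}$. By the Lipschitz property, $K_t$ is then within $C_k\eta$ of the exact solution started from $K_{t-k}$. By Lemma A.4, that solution is within $\varepsilon/2$ of $K_t^\infty$. Choosing $\eta\le\varepsilon/(2C_k)$, and adjusting $T$ and $c$, proves part 2.

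If $h_0=0$, the one-step estimate is available at every time, so the same argument covers all $t\ge k$. For $t<k$, propagate the one-step errors from $K_0=K_0^\infty$. This proves part 1. ∎
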